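# Hierarchical control of multi-rotors with full moment authority, without force–moment decoupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study rigid multi-rotors with generically oriented propellers and a moment matrix of rank three. No assumption is made on the forces that accompany the control moments. We first characterize the smooth maneuvers with bounded velocities and inputs that can be tracked exponentially, and show that a smooth hierarchical controller tracks each of them almost globally. In particular, every hovering equilibrium is almost globally stabilizable with inputs arbitrarily close to their hovering values. For weak generic coupling, we also obtain zero position error along the positive-thrust maneuvers of the decoupled vehicle. Finally, for reversible propellers with no preset saturation level, we characterize the platforms that can produce any bounded acceleration command exactly, without preview, while keeping the angular velocity and the inputs bounded. Generically, four propellers suffice.

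## 1 Introduction

Tilting the propellers of a multi-rotor can improve its yaw authority and its tolerance to failures. It also couples translation and rotation, because a control moment then generally comes with a lateral *spurious force*. Hierarchical controllers such as [13] are designed for vehicles where this force is absent.

Michieletto, Cenedese, Zaccarian and Franchi [15] extended the hierarchical approach to generically oriented propellers. They use a *zero-moment direction*, along which force is available without moment, and prove local asymptotic stability of hovering. They assume that every moment can be produced with zero force. This assumption is stronger than the conditions for static hovering in [16], and it fails whenever four or five propellers have axes spanning the whole space.

When spurious forces are present, the position and heading outputs typically have zero dynamics that are not asymptotically stable. The classical remedy is to neglect a weak coupling and accept a tracking error [10, 11]. Stable inversion removes the error under hyperbolicity assumptions, using the future of the reference [8]. For the planar aircraft, the center of oscillation allows exact and global designs [14, 17]. For coupled multi-rotors in space, the closest result we know is the local stability analysis of hovering by Orelli, Mizzoni and Franchi [18].

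In this work the decoupling assumption is dropped, and only the full rank of the moment matrix is kept. The contributions are the following.

- A smooth maneuver with bounded velocities and inputs is exponentially trackable if and only if one explicit row vector is persistently exciting. It is then trackable almost globally, whatever the size of the coupling (Theorem 1). Hovering always qualifies, and needs only an arbitrarily small input margin (Corollary 1).
- For weak generic coupling, the position error of the classical remedy can be removed, along maneuvers whose thrust stays bounded away from zero (Theorem 2).
- With unconstrained inputs, we determine exactly which platforms can be commanded like a point mass while their angular velocity and inputs stay bounded (Theorem 3). A generic tilted quadrotor can, although a quadrotor with parallel axes cannot. Under two further generic conditions, the vehicle also returns to static hovering from every initial state when the command tends to its hovering value (Theorem 4).

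The first result rests on a symmetry. Rotating the attitudes of a maneuver by a constant world-frame rotation requires no change of input, and it rotates the total force, spurious part included. The last results rest on the moments that can be produced with zero force, which are dual to the zero-moment direction.

Several tools are borrowed: nested saturations [21], energy-based attitude control [12, 22], the control of Euler's equations by one or two torques [1, 7, 20], and sampled feedback for homogeneous systems [9]. Moving the effect of an unstable zero to a less important output is familiar from linear theory [19].

Section 2 fixes the notation and Section 3 recalls the model. Section 4 treats tracking, Section 5 treats exact position control, and Section 6 concludes.

## 2 Preliminaries and Notation

We write $[x]y=x\times y$. The symbol $|\cdot|$ denotes the Euclidean or induced norm, and $A^\dagger$ is the Moore–Penrose inverse. The letters $c,C$ denote positive constants that may change from line to line. All $O(\cdot)$ estimates are uniform in time.

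We fix a smooth, odd, nondecreasing function $\operatorname{sat}$ with $\operatorname{sat}(x)=x$ for $|x|\le1$ and $|\operatorname{sat}|\le2$. It acts componentwise on vectors.

A bounded continuous matrix function $\Gamma$ on $[0,\infty)$ is *persistently exciting* (PE) if, for some $T,c>0$,
$$\int_t^{t+T}\Gamma\Gamma^\top ds\ \ge\ cI\qquad\text{for all }t\ge0 .$$

**Fact 1** ([3]). If $\Gamma$ is PE, then $\dot x=-\Gamma\Gamma^\top x$ is uniformly exponentially stable.

**Fact 2** ([6]; [2, Ch. 8]). Consider an analytic control-affine system on a connected manifold. Suppose that its vector fields are bracket generating and that the Poisson stable points of its drift are dense. Then any state can be steered to any other by piecewise constant controls of norm at most one. Moreover, the set of states that can be so steered to a given target within unit time has nonempty interior.

In this setting, the time needed to reach a given target is bounded on compact sets. Indeed, a control that steers one state into that interior does the same for all nearby states.

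## 3 Multi-Rotor Vehicle Dynamic Model

We use the model of [15], written with rotation matrices:
$$\dot p=v,\qquad \dot v=-ge_3+RFu,\qquad \dot R=R[\omega],\qquad J\dot\omega=-\omega\times J\omega+Mu. \tag{1}$$
Here $p$ is the position of the center of mass, $R\in SO(3)$ is the attitude, $\omega$ is the body angular velocity, $g>0$, and $J=J^\top>0$. The input $u\in\mathbb R^n$ collects the signed squared propeller speeds.

Let propeller $i$ have position $p_i$, axis $z_i$, thrust coefficient $c_{f_i}>0$ and drag coefficient $c_{\tau_i}$, and let $m$ be the mass. The $i$-th columns of $F$ and $M$ are
$$c_{f_i}z_i/m\qquad\text{and}\qquad c_{f_i}\,p_i\times z_i+c_{\tau_i}z_i .$$

A *hovering equilibrium* consists of a position, an attitude $R_*$ and an input $\bar u$ with $M\bar u=0$ and $R_*F\bar u=ge_3$. One exists exactly when $F(\ker M)\ne\{0\}$. The unit vectors of $F(\ker M)$, such as $d_*=F\bar u/g$, are the *zero-moment directions*.

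The space of *zero-force moments* is
$$\mathcal Z=M(\ker F).$$
The decoupling assumption of [15] is $\mathcal Z=\mathbb R^3$. Unless stated otherwise, we assume only the following.

**Assumption 1.** $\operatorname{rk}M=3$.

## 4 Tracking Controller for Coupled Platforms

A *maneuver* is a smooth solution $(p_r,v_r,R_r,\omega_r,u_r)$ of (1) on $[0,\infty)$ such that $v_r$, $\omega_r$, $u_r$ and each derivative of $u_r$ are bounded. It may contain flips and intervals of free fall. Set
$$a_r=R_rFu_r=\dot v_r+ge_3,\qquad e_p=p-p_r,\qquad e_v=v-v_r,$$
and let $e=(e_p,e_v,R-R_r,\omega-\omega_r)$.

The maneuver is *exponentially trackable* if there are $C,\alpha,r>0$ with the following property. For every $t_0\ge0$ and every initial state with $|e(t_0)|\le r$, some input gives
$$|e(t)|+|u(t)-u_r(t)|\le C\exp(-\alpha(t-t_0))\,|e(t_0)|,\qquad t\ge t_0. \tag{2}$$
This is a local, open-loop property.

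**Problem 1.** Determine which maneuvers are exponentially trackable. For each of them, find a smooth feedback with bounded inputs that tracks it from almost every initial condition.

### 4.1 Main Condition

We describe nearby motions by $z=(\eta,\kappa)\in\mathbb R^3\times\ker M$. Let
$$R_d=\exp([\eta])R_r,$$
and let $\omega_d$ be the body angular velocity of $R_d$. This attitude motion is produced by the input
$$u_d=u_r+\kappa+M^\dagger\big(J\dot\omega_d+\omega_d\times J\omega_d-Mu_r\big).$$
The resulting acceleration error $\Phi=R_dFu_d-a_r$ is a smooth function of $(t,z,\dot\eta,\ddot\eta)$. For bounded $z,\dot\eta,\ddot\eta$,
$$\Phi=L_0z+L_1\dot z+L_2\ddot z+O\big(|z|^2+|\dot\eta|^2+|\ddot\eta|^2\big). \tag{3}$$

If $\eta$ is constant, then $\omega_d=\omega_r$ and $u_d=u_r+\kappa$. In general $\omega_d=\omega_r+R_r^\top\dot\eta$ to first order. Hence
$$\begin{aligned}
L_0z&=\eta\times a_r+R_rF\kappa,\\
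L_1z&=R_rFM^\dagger\big([\omega_r]J-[J\omega_r]-J[\omega_r]\big)R_r^\top\eta,\\
L_2z&=R_rFM^\dagger JR_r^\top\eta .
\end{aligned}$$
These matrices and their derivatives are bounded. Define
$$\Gamma=L_0-\dot L_1+\ddot L_2,\qquad \gamma=e_3^\top\Gamma .$$
Then
$$L_0z+L_1\dot z+L_2\ddot z=\Gamma z+\frac{d}{dt}\big((L_1-\dot L_2)z+L_2\dot z\big). \tag{4}$$

The row $\gamma$ measures the ability to change the vertical momentum. The next two lemmas show that this ability is necessary, and that gravity supplies the two horizontal directions.

**Lemma 1.** *If a maneuver is exponentially trackable, then $\gamma$ is PE.*

*Proof.* Start at time $t_0$ with $e_v=se_3$, where $s>0$ is small, and with all other errors zero. Take an input satisfying (2). Define $z$ by $R=\exp([\eta])R_r$ and $\kappa=(I-M^\dagger M)(u-u_r)$. Then $u=u_d$ and $\dot e_v=\Phi$.

The quantities $z,\dot\eta,\ddot\eta$ are bounded by $Cs\exp(-\alpha(t-t_0))$, and $\eta(t_0)=\dot\eta(t_0)=0$. Since $L_1$ and $L_2$ act only on $\eta$, integrating (4) produces no boundary terms. Thus
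$$-s=\int_{t_0}^\infty e_3^\top\Phi\,dt=\int_{t_0}^\infty\gamma z\,dt+O(s^2).$$
Dividing by $s$ and letting $s\to0$ gives
$$1\le C\int_{t_0}^\infty|\gamma|\exp(-\alpha(t-t_0))\,dt .$$
Since $\gamma$ is bounded, the times beyond $t_0+T$ contribute at most $1/2$ to the right side, for some $T$ independent of $t_0$. The Cauchy–Schwarz inequality completes the proof. ◇

**Lemma 2.** *If $\gamma$ is PE, then $\Gamma$ is PE.*

*Proof.* For constant $z=(\eta,0)$, the boundedness of $v_r$, $L_1$ and $\dot L_2$ gives
$$\int_t^{t+T}\Gamma z\,ds=gT\,\eta\times e_3+O(|\eta|),$$
uniformly in $T$. Let $\lambda$ be a unit vector and put $\lambda_h=|e_3\times\lambda|$. Choosing $\eta$ along $e_3\times\lambda$ yields
$$\int_t^{t+T}|\Gamma^\top\lambda|\,ds\ge gT\lambda_h-C. \tag{5}$$

We also have $|\Gamma^\top\lambda|\ge|\lambda_3||\gamma|-C\lambda_h$. Since $\gamma$ is bounded and PE, $\int_t^{t+T}|\gamma|\,ds\ge cT$ for all large $T$. Hence there is $r>0$ such that the integral in (5) is at least $cT/4$ whenever $\lambda_h\le r$ and $T$ is large.

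For $\lambda_h\ge r$, the right side of (5) is at least one when $T$ is large. The Cauchy–Schwarz inequality again completes the proof. ◇

**Remark 1.** The restriction of $\gamma$ to $\ker M$ is $e_3^\top R_rF$. So $\gamma$ is PE as soon as $e_3^\top R_rd_*$ is PE for some zero-moment direction $d_*$. Since $\omega_r$ is bounded, it is enough that $R_rd_*$ leave the horizontal plane by a fixed angle once in every interval of a fixed length. This test does not involve the spurious forces.

### 4.2 Controller Scheme

Assume that $\gamma$ is PE. Fix a solution $P(t)$ of
$$\dot P=-\Gamma\Gamma^\top P-I,$$
and set
$$\Theta=-\Gamma^\top P,\qquad N=P+(L_1-\dot L_2)\Theta+L_2\dot\Theta .$$
By Lemma 2 and Fact 1, these matrices and their derivatives are bounded. Since $\Gamma\Theta=I+\dot P$, identity (4) gives
$$L_0\Theta+L_1\dot\Theta+L_2\ddot\Theta=I+\dot N. \tag{6}$$
In other words, $\Theta$ inverts the linear part of (3) on average.

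**Outer loop.** The controller has a state $X=(X_1,X_2)\in\mathbb R^6$ and a gain $\varepsilon\in(0,1]$. Define
$$\bar v=e_v-\varepsilon NX_1,\qquad y_2=\bar v+2X_1+X_2,\qquad y_1=y_2+\varepsilon e_p+2\bar v+X_1,$$
and
$$\begin{gathered}
\sigma=-\operatorname{sat}\big(y_2+\tfrac18\operatorname{sat}(8y_1)\big),\\
\dot X_1=\varepsilon X_2,\qquad \dot X_2=\varepsilon(-X_1-2X_2+\sigma),\qquad z=\varepsilon\Theta X_1 .
\end{gathered}\tag{7}$$
The filter in (7) is stable and $\sigma$ is bounded. It therefore has a forward invariant solid ellipsoid $\mathcal X$, centered at zero and independent of $\varepsilon$. We always take $X(t_0)\in\mathcal X$.

The signals $z,\dot z,\ddot z$ are then $O(\varepsilon)$, and they are explicit functions of $(t,e_p,e_v,X)$. So $R_d,\omega_d,\dot\omega_d$ are available without differentiating $e_v$, and the spurious force creates no algebraic loop.

**Inner loop.** Put
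$$E=R_d^\top R,\qquad \varpi=E^\top\omega_d,\qquad \omega_e=\omega-\varpi,\qquad \Sigma=[J\omega]-[\varpi]J-J[\varpi].$$
The matrix $\Sigma$ is skew-symmetric.

Let $\Psi(E)=\operatorname{tr}\big(\operatorname{diag}(1,2,3)(I-E)\big)$. Define its gradient $\psi(E)$ by $\dot\Psi=\psi^\top\omega_e$ when $\dot E=E[\omega_e]$. The critical points of $\Psi$ are $I$ and the half-turns about the three coordinate axes. All are nondegenerate, and only $I$ is a local minimum [12].

Let $\chi:\mathbb R^3\to[0,1]$ be smooth, equal to one on the unit ball and zero outside the ball of radius two. With a gain $k\in(0,1]$, apply
$$\begin{aligned}
\tau&=JE^\top\dot\omega_d+\varpi\times J\varpi-k\psi(E)-k\operatorname{sat}(\omega_e)-\chi(\omega_e/k)\Sigma\omega_e,\\
u&=u_r+\kappa+M^\dagger(\tau-Mu_r).
\end{aligned}\tag{8}$$

### 4.3 Error Dynamics

Since $Mu=\tau$ and $\dot\varpi=-\omega_e\times\varpi+E^\top\dot\omega_d$, the attitude error satisfies
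$$\dot E=E[\omega_e],\qquad J\dot\omega_e=\big(1-\chi(\omega_e/k)\big)\Sigma\omega_e-k\psi(E)-k\operatorname{sat}(\omega_e). \tag{9}$$
The translational error satisfies $\dot e_v=\Phi+\Delta$, where
$$\Delta=RFu-R_dFu_d,\qquad |\Delta|\le C\big(|E-I|+|\omega_e|\big). \tag{10}$$

Insert $z=\varepsilon\Theta X_1$ in (3). Each derivative of $X_1$ contributes a further factor $\varepsilon$. Using (6) and the boundedness of $X$ and $\sigma$, we get
$$\Phi=\varepsilon(I+\dot N)X_1+O\big(\varepsilon^2(|X|+|\sigma|)\big).$$
The term in $\dot N$ cancels in the derivative of $\bar v$, so that
$$\dot e_p=\bar v+\varepsilon NX_1,\qquad \dot{\bar v}=\varepsilon X_1+O\big(\varepsilon^2(|X|+|\sigma|)\big)+\Delta .$$
Consequently
$$\begin{gathered}
\dot y_1=\varepsilon(y_2+\sigma+r_1),\qquad \dot y_2=\varepsilon(\sigma+r_2),\\
|r_i|\le C\varepsilon(|X|+|\sigma|)+C|\Delta|/\varepsilon,
\end{gathered}\tag{11}$$
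with $C$ independent of $\varepsilon$.

The input (8) is bounded. Hence $|J\omega|$ and $|v|$ grow at most linearly, and closed-loop solutions exist for all future times.

### 4.4 Stability Analysis

**Lemma 3.** *The equilibrium $(E,\omega_e)=(I,0)$ of (9) is uniformly locally exponentially stable. For every $t_0$, it is approached from almost every initial state of the closed loop.*

*Proof.* The function $V=\frac12\omega_e^\top J\omega_e+k\Psi(E)$ satisfies
$$\dot V=-k\,\omega_e^\top\operatorname{sat}(\omega_e).$$
Thus $\omega_e$ and $\dot\omega_e$ are bounded, and Barbalat's lemma gives $\omega_e\to0$. After a finite time $\chi=1$, and (9) becomes the autonomous system
$$\dot E=E[\omega_e],\qquad J\dot\omega_e=-k\psi(E)-k\operatorname{sat}(\omega_e).$$
By the invariance principle, $E$ tends to a critical point of $\Psi$.

The linearization at such a point is $J\ddot\theta+k\dot\theta+kH\theta=0$, where $H$ is the nonsingular Hessian of $\Psi$. It is hyperbolic, and it is stable only at $I$. The other three equilibria therefore have local stable manifolds of positive codimension.

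A solution that converges to one of them has $(E,\omega_e)$ in such a manifold at some integer time. At each time, the closed-loop states with this property form a null set. The flow maps are diffeomorphisms onto their images, so the corresponding initial states form a countable union of null sets. ◇

**Lemma 4.** *Let $\varepsilon$ be sufficiently small. If $\Delta\to0$ exponentially, then $(y_1,y_2,X)\to0$ exponentially. Moreover, the zero-error equilibrium of (7), (9), (11) is uniformly locally exponentially stable.*

*Proof.* Choose $\varepsilon$ so that the first term of the bound in (11) is at most $1/32$. After a finite time, $|r_i|\le1/16$. We argue componentwise.

If $y_2\ge3/8$, then $\sigma\le-1/8$ and $\dot y_2\le-\varepsilon/16$. The case $y_2\le-3/8$ is symmetric. Hence eventually $|y_2|\le3/8$, and the outer saturation acts as the identity. From then on,
$$\dot y_1=\varepsilon\big(-\tfrac18\operatorname{sat}(8y_1)+r_1\big).$$
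By the same reasoning, eventually $|y_1|\le1/8$.

Now $\sigma=-y_1-y_2$, and
$$\dot y_1=\varepsilon(-y_1+r_1),\qquad \dot y_2=\varepsilon(-y_1-y_2+r_2).$$
Together with the filter in (7), this is $\varepsilon$ times a fixed Hurwitz system, perturbed by $r_1,r_2$. For small $\varepsilon$, a quadratic Lyapunov function $W(y_1,y_2,X)$ therefore satisfies
$$\dot W\le-c\varepsilon W+C|\Delta|^2/\varepsilon .$$
This proves the first claim. Near the equilibrium the inequality holds from the initial time, so (10) and Lemma 3 give the second. ◇

The four lemmas lead to the solution of Problem 1.

**Theorem 1.** *Under Assumption 1, a maneuver is exponentially trackable if and only if $\gamma$ is PE. In that case, for every $\delta>0$ and all sufficiently small $\varepsilon,k$, the smooth controller (7)–(8) has the following properties.*

1. *The equilibrium $(e,X)=0$ is uniformly locally exponentially stable.*
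2. *For every $t_0$, the error $(e,X)$ tends to zero from almost every closed-loop initial state with $X(t_0)\in\mathcal X$.*
3. *Along every solution with $X(t_0)\in\mathcal X$,*
$$|u-u_r|\le\delta+2|M^\dagger|\,|J|\,\big(|\dot\omega_r|+|\omega_r|^2\big).$$

*Proof.* Necessity is Lemma 1. Assume that $\gamma$ is PE. Near zero, the sizes of $(e,X)$ and $(y_1,y_2,X,E-I,\omega_e)$ are comparable, uniformly in time. Lemmas 3 and 4 then give properties 1 and 2. Since $|u-u_r|\le C|(e,X)|$ near zero, the choice $X(t_0)=0$ gives (2).

For property 3, the quantities $\kappa$, $\omega_d-\omega_r$ and $\dot\omega_d-\dot\omega_r$ are $O(\varepsilon)$, and the last three terms of $\tau$ are $O(k)$. Both $Mu_r$ and the sum of the first two terms of $\tau$ have norm at most $|J|(|\dot\omega_r|+|\omega_r|^2)+O(\varepsilon)$. ◇

The next statement does not presuppose Assumption 1.

**Corollary 1.** *A platform has an exponentially trackable hovering equilibrium if and only if $\operatorname{rk}M=3$ and it has a zero-moment direction. In that case, for every $\delta>0$, each hovering equilibrium is almost globally asymptotically and locally exponentially stabilized by a smooth time-invariant dynamic feedback with $|u-\bar u|\le\delta$.*

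*Proof.* An equilibrium requires a zero-moment direction. Suppose that $q^\top M=0$ for a unit vector $q$. Then $\frac{d}{dt}q^\top J\omega=O(|\omega|^2)$. Starting from $J\omega=sq$, estimate (2) would give $s=O(s^2)$, which is false for small $s$.

Conversely, at a hovering equilibrium $e_3^\top R_*d_*=1$, so Remark 1 applies. The matrix $\Gamma$ is constant, and we may take the constant solution $P=-(\Gamma\Gamma^\top)^{-1}$. Theorem 1 with $\omega_r=0$ gives the result. ◇

In particular, positivity and saturation constraints are respected throughout the transient whenever $\bar u$ satisfies them strictly.

### 4.5 Extension: Exact Position Tracking under Weak Coupling

Theorem 1 starts from a maneuver of the coupled vehicle, whereas references are usually planned for a decoupled one. We now convert one into the other without changing the position.

Consider the family
$$F_\mu=d_*\ell^\top+\mu KM,\qquad \mu\ge0 .$$
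Here $d_*$ is a unit vector, the rows of $\ell^\top$ and $M$ are linearly independent, and $K\in\mathbb R^{3\times3}$ has image $d_*^\perp$. With $f=\ell^\top u$ and $\tau=Mu$, the body force per unit mass is $fd_*+\mu K\tau$. Let $b$ span $\ker K$. We require that
$$\big(J^{-1}K^\dagger[d_*],\ J^{-1}b\big)\ \text{ be a controllable pair.} \tag{12}$$

This holds for almost every $K$. Since its failure is an algebraic condition, one example suffices. Take $A$ with $Ad_*=0$ and with eigenvalues $1,2$ on the invariant plane $d_*^\perp$. Take $b$ with $(A,J^{-1}b)$ controllable, and define $K$ by $Kb=0$ and $KJA=[d_*]$. The pair in (12) is then feedback equivalent to $(A,J^{-1}b)$.

**Theorem 2.** *Assume (12), and let $(p_r,v_r,R_0,\omega_0,u_0)$ be a maneuver of the platform $F_0$ with $\inf\ell^\top u_0>0$. For all sufficiently small $\mu>0$, the platform $F_\mu$ has a maneuver with the same position $p_r$. Its attitude, angular velocity and input differ from $R_0,\omega_0,u_0$ by $O(\mu)$. Its row $\gamma$ is PE, so Theorem 1 applies to it.*

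*Proof.* Let $f_0=\ell^\top u_0$, $\tau_0=Mu_0$, $a_r=f_0R_0d_*$ and $\Pi=I-d_*d_*^\top$. We must find an attitude motion whose moment satisfies
$$\mu K\tau=\Pi R^\top a_r . \tag{13}$$
The choice $f=d_*^\top R^\top a_r$ then gives the required acceleration.

As a first approximation, take
$$R_1=R_0\exp(\mu[\theta_1]),\qquad \theta_1=-d_*\times K\tau_0/f_0,$$
with angular velocity $\omega_1$ and moment $\tau_1$. Then $\tau_1=\tau_0+O(\mu)$ and
$$R_1^\top a_r=f_0d_*+\mu K\tau_1+O(\mu^2).$$

Now solve the attitude equations from the initial state of $(R_1,\omega_1)$, with
$$\tau=\tau_1+K^\dagger\big(\mu^{-1}\Pi R^\top a_r-K\tau_1\big)+bw .$$
This satisfies (13) for every scalar $w$. Write $R=R_1\exp([\theta])$ and $\omega=\omega_1+\nu$. For small $\theta,\nu$,
$$\dot\theta=\nu+O(|\theta|),$$
$$J\dot\nu=\frac{f_0}{\mu}K^\dagger[d_*]\theta+bw+O\Big(\mu+|\theta|+|\nu|+\frac{|\theta|^2}{\mu}\Big).$$

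Introduce $x=(x_1,x_2)$, a constant row $Q$ and a fast time $s$ by
$$\theta=\mu^2x_1,\qquad \nu=\mu^{3/2}f_0^{1/2}x_2,\qquad w=\mu f_0Qx,\qquad ds=(f_0/\mu)^{1/2}dt .$$
We obtain
$$\frac{dx_1}{ds}=x_2+O(\sqrt\mu),\qquad \frac{dx_2}{ds}=J^{-1}K^\dagger[d_*]x_1+J^{-1}bQx+\rho+O(\sqrt\mu).$$
Here $\rho$ is bounded independently of $x$ and $\mu$, and the remainders are uniform for $x$ in bounded sets.

By (12), we can choose $Q$ so that the linear part is Hurwitz. A sufficiently large Lyapunov ellipsoid is then forward invariant for all small $\mu$, and $x(0)=0$. This gives the $O(\mu)$ estimates for $R,\omega,\tau,f$. We recover $u-u_0$ from $(f-f_0,\tau-\tau_0)$ through a fixed right inverse. For fixed $\mu$, repeated differentiation of the equations shows that each derivative of $u$ is bounded.

Finally, $\int_t^{t+T}f_0\,e_3^\top R_0d_*\,dt'=gT+O(1)$ and $f_0$ is bounded. So $e_3^\top R_0d_*$ is PE, and so is $e_3^\top Rd_*$ for small $\mu$. Remark 1 applies. ◇

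## 5 Zero-Force Moment Controller

We now ask for the strictest hierarchy, in which the translational command is met exactly at every instant. As in [15], the inputs are unconstrained in sign and size.

**Problem 2.** Find a causal controller such that
$$R(t)Fu(t)=a(t)$$
for every initial state and every bounded, piecewise continuous command $a$. For each initial state and each $\bar a>0$, the signals $\omega$ and $u$ must be bounded on $[0,\infty)$, uniformly over all commands with $|a|\le\bar a$.

Given a solution, the command $a=ge_3+\ddot p_r-k_pe_p-k_de_v$, with $k_p,k_d>0$, imposes
$$\ddot e_p+k_d\dot e_p+k_pe_p=0 .$$
This holds from every initial state, for every reference with bounded, piecewise continuous acceleration.

Problem 2 clearly requires $\operatorname{rk}F=3$. The inputs that meet the command are then $F^\dagger R^\top a$ plus an element of $\ker F$. With $h=J\omega$ and $G(h)=h\times J^{-1}h$, they give
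$$\dot h=G(h)+w+D,\qquad w\in\mathcal Z,\qquad D=MF^\dagger R^\top a. \tag{14}$$
The difficulty is to keep $h$ bounded against the persistent moment $D$, when $\mathcal Z$ may be only a line.

### 5.1 Main Condition

A *principal axis* is a line spanned by an eigenvector of $J$. When $J$ has distinct eigenvalues $J_1<J_2<J_3$, there are two lines $\mathbb Rb$ that are orthogonal to the intermediate axis and satisfy $b^\top J^{-1}b=|b|^2/J_2$. We call them the *separatrix axes*.

We call $\mathcal Z$ *exceptional* if either

- $\mathcal Z\ne\mathbb R^3$ and $\mathcal Z$ is contained in an eigenspace of $J$, or
- $\mathcal Z$ is a separatrix axis.

Let $\hat{\mathcal Z}$ be the smallest subspace that contains $\mathcal Z$ and is mapped into itself by $G$.

**Lemma 5.** *If $\mathcal Z$ is not exceptional, then $\hat{\mathcal Z}=\mathbb R^3$ or $\mathcal Z$ contains a vector orthogonal to no principal axis.*

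*Proof.* Since $G(h)\perp h$, a line mapped into itself by $G$ is a principal axis. So $\dim\hat{\mathcal Z}\le1$ would make $\mathcal Z$ exceptional.

Suppose that $\hat{\mathcal Z}=q^\perp$ is a plane. Then $(q\times h)^\top J^{-1}h=0$ for all $h\perp q$, so the quadratic form of $J^{-1}$ is isotropic on this plane. In a suitable right-handed orthonormal basis, the plane is $\{h_3=0\}$ and
$$J^{-1}=\begin{bmatrix}\alpha&0&\beta\\0&\alpha&0\\\beta&0&\alpha'\end{bmatrix},\qquad\beta\ge0. \tag{15}$$
If $\beta=0$, then $\mathcal Z$ is exceptional. Hence $\beta>0$.

The eigenvalues are then distinct, and the second coordinate axis is the intermediate axis. The first coordinate axis is a separatrix axis. The two remaining eigenvectors have zero second coordinate and nonzero first coordinate.

Since $\mathcal Z$ is neither of these coordinate axes, it contains a vector $(b_1,b_2,0)$ with $b_1b_2\ne0$. This vector is orthogonal to no principal axis. ◇

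The next lemma collects, in the form we need, classical facts from [1, 7].

**Lemma 6.** *Consider*
$$\dot R=R[J^{-1}H],\qquad \dot H=G(H)+w,\qquad w\in\mathcal Z. \tag{16}$$

1. *If $\hat{\mathcal Z}=\mathbb R^3$, then for any $R_*$ all states with $|H|\le1$ can be steered to $(R_*,0)$ in a common time, with uniformly bounded controls.*
2. *If $b\in\mathcal Z$ is orthogonal to no principal axis, then $w=-|H|(b^\top J^{-1}H)\,b$ makes $H=0$ globally asymptotically stable.*
3. *If $\mathcal Z$ is not exceptional, there are $S,\bar w>0$ such that all states with $|H|\le1$ can be steered to $|H|\le1/4$ in time $S$, with $|w|\le\bar w$.*

*Proof.* For 1, let $Y_b$ be the constant vector field $(0,b)$. Bracketing the drift twice with $Y_b$ gives $2Y_{G(b)}$. The Lie algebra of the system therefore contains $Y_b$ for all $b\in\hat{\mathcal Z}=\mathbb R^3$. The brackets of these fields with the drift span the attitude directions.

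The drift preserves volume and the compact sets $\{|H|\le r\}$, so its Poisson stable points are dense. Fact 2 applies. Shorter motions are extended by resting at the target.

For 2, the energy $\frac12H^\top J^{-1}H$ has derivative $-|H|(b^\top J^{-1}H)^2$. By the invariance principle, it suffices to exclude nonzero torque-free motions whose angular velocity stays orthogonal to $b$.

The hypothesis on $b$ forces the eigenvalues of $J$ to be distinct. A nonzero free motion is then a steady rotation, or tends to one, or has an angular velocity circling periodically around a principal axis. In each case the time average of the angular velocity is a nonzero vector on a principal axis. It is therefore not orthogonal to $b$.

For 3, Lemma 5 and the first two parts show that each $H$ in the unit ball can be steered into $\{|H|<1/4\}$. The same open-loop control works for nearby initial values, so finitely many controls suffice. Extend them by zero to a common duration, which preserves $|H|$. ◇

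### 5.2 Controller Scheme

Euler's equations are homogeneous. A fast copy of a control from Lemma 6 therefore makes the bounded moment $D$ negligible.

Fix $\lambda_{\min}\ge1$. At a sampling time $t_j$, put
$$\lambda_j=\max\{\lambda_{\min},|h(t_j)|\}.$$
Let $w_j$ be the control given by part 3 of Lemma 6 for $H=h(t_j)/\lambda_j$. Apply
$$w(t)=\lambda_j^2\,w_j\big(\lambda_j(t-t_j)\big),\qquad t_j\le t<t_{j+1}=t_j+S/\lambda_j. \tag{17}$$
The moment $w$ is produced through a fixed linear right inverse of $M:\ker F\to\mathcal Z$.

If $\mathcal Z$ contains a vector $b$ orthogonal to no principal axis, a smooth static law is also available. Choose $u_b\in\ker F$ with $Mu_b=b$, and set
$$u=F^\dagger R^\top a-\sqrt{1+|J\omega|^2}\,(b^\top\omega)\,u_b. \tag{18}$$

### 5.3 Boundedness Analysis

**Lemma 7.** *If $\operatorname{rk}F=3$ and $\mathcal Z$ is not exceptional, then (17) solves Problem 2. So does (18), when it is available.*

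*Proof.* Let $|D|\le\bar D$. In the variables $H=h/\lambda_j$ and $s=\lambda_j(t-t_j)$, the system is (16) with the additional moment $D/\lambda_j^2$. Since $G(H)\perp H$,
$$|h(t)|\le\lambda_j(1+S\bar w)+S\bar D\qquad\text{on }[t_j,t_{j+1}]. \tag{19}$$

If $\lambda_j^2\ge\bar D$, the rescaled solution stays in a fixed compact set. Gronwall's inequality then shows that it differs from the nominal one by at most $C\bar D/\lambda_j^2$. Hence there is $\lambda_*$, depending on the command only through $\bar D$, such that $|h(t_{j+1})|\le\lambda_j/2$ whenever $\lambda_j\ge\lambda_*$.

Together with (19), this bounds $\lambda_j$, $h$ and $u$ in terms of $|h(0)|$ and $\bar D$. It also bounds the sampling intervals from below.

For (18), rescale with $\lambda=|h(t_0)|$ at an arbitrary time $t_0$. As $\lambda\to\infty$, the rescaled equation converges, uniformly on compact sets, to the system in part 2 of Lemma 6. That system maps the unit sphere into $\{|H|\le1/4\}$ in some fixed time $S'$.

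So for $\lambda$ above a threshold $\lambda_*'(\bar D)$, we have $|h|\le C\lambda$ on $[t_0,t_0+S'/\lambda]$, and $|h|\le\lambda/2$ at the end of this interval. Thus $|h(t)|\le C\max\{|h(0)|,\lambda_*'\}$ for all $t$. ◇

**Lemma 8.** *Under Assumption 1, Problem 2 has no solution if $\mathcal Z$ is exceptional.*

*Proof.* Suppose that a solution exists, so that $\operatorname{rk}F=3$. Let $D_0:\mathbb R^3\to\mathbb R^3$ be bounded and continuous, and fix an initial state. For a step $\varsigma>0$, causality allows us to define a command recursively by
$$a(t)=R(j\varsigma)\,FM^\dagger D_0\big(h(j\varsigma)\big),\qquad j\varsigma\le t<(j+1)\varsigma .$$
These commands have a common bound. The resulting $R$ and $h$ are therefore bounded and Lipschitz, uniformly in $\varsigma$.

It follows that $F(u-M^\dagger D_0(h))\to0$ uniformly as $\varsigma\to0$. So the distance from $Mu$ to $D_0(h)+\mathcal Z$ tends to zero. The Arzelà–Ascoli theorem gives a *bounded* Lipschitz curve $h$ on $[0,\infty)$, with the chosen initial value, such that
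$$\dot h-G(h)-D_0(h)\in\mathcal Z\qquad\text{almost everywhere.} \tag{20}$$
We now choose $D_0$ and $h(0)$ to make this impossible.

*Case 1: $\mathcal Z\neq\mathbb R^3$ lies in an eigenspace.* There is a nonzero quadratic form $\mathcal I$ with $\nabla\mathcal I\perp\mathcal Z$ and $\nabla\mathcal I\perp G$:

- If $\mathcal Z=\{0\}$, take $\mathcal I=|h|^2$.
- If $\mathcal Z=q^\perp$, take $\mathcal I=(q^\top h)^2$.
- If $\mathcal Z$ is a line, use principal coordinates in which it is the third axis. Then $G_1=k_1h_2h_3$ and $G_2=k_2h_1h_3$ for constants $k_1,k_2$. Take $\mathcal I=k_2h_1^2-k_1h_2^2$, or $\mathcal I=h_1^2$ if both constants vanish.

After changing the sign of $\mathcal I$ if necessary, choose $h(0)$ with $\mathcal I>0$. Let $D_0=\nabla\mathcal I/(1+|\nabla\mathcal I|)$. By (20),
$$\dot{\mathcal I}=\frac{|\nabla\mathcal I|^2}{1+|\nabla\mathcal I|}.$$
Since $2\mathcal I=h^\top\nabla\mathcal I$ and $h$ is bounded, the right side has a positive lower bound. So $\mathcal I\to\infty$, a contradiction.

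*Case 2: $\mathcal Z$ is a separatrix axis.* Use coordinates in which (15) holds with $\beta>0$ and $\mathcal Z$ is the first axis. Take $D_0=(0,-1,0)$ and $h(0)=0$. Then (20) gives
$$\dot h_3=-\beta h_2h_3,\qquad \dot h_2=\beta(h_3^2-h_1^2)+(\alpha-\alpha')h_1h_3-1 .$$
Hence $h_3\equiv0$ and $\dot h_2\le-1$, again a contradiction. ◇

Lemmas 7 and 8 give the complete answer to Problem 2.

**Theorem 3.** *Under Assumption 1, Problem 2 is solvable if and only if $\operatorname{rk}F=3$ and $\mathcal Z$ is not exceptional.*

Independent assignment of force and moment takes six propellers. Four are enough to assign the force and keep the rotation bounded.

**Corollary 2.** *Fix an inertia matrix that is not a multiple of the identity, and four reversible propellers, any three of whose axes are linearly independent. For almost every choice of their positions, Problem 2 is solvable.*

*Proof.* The kernel of $F$ is spanned by a vector $u_b$ with no zero entry. So $b=Mu_b$ is a surjective affine function of the positions. The vectors $b$ that span an exceptional space lie in finitely many proper subspaces.

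It remains to check Assumption 1. The determinant of the first three columns of $M$ is a polynomial in the positions. Its leading part is a nonzero multiple of $\det(p_1\times z_1,\,p_2\times z_2,\,p_3\times z_3)$, which does not vanish identically. ◇

### 5.4 Extension: Return to Static Hovering

Theorem 3 allows the vehicle to keep tumbling. We now add attitude regulation as a task of lower priority.

**Theorem 4.** *Let $\operatorname{rk}F=\operatorname{rk}M=3$, and let $(R_*,\bar u)$ define a hovering equilibrium, with $d_*=F\bar u/g$. Assume that $\hat{\mathcal Z}=\mathbb R^3$ and that the pair $(J^{-1}MF^\dagger[d_*],\,J^{-1}\mathcal Z)$ is controllable. Then there are a solution of Problem 2 and constants $C,\delta_0>0$ with the following property. For every initial state and every $\delta\le\delta_0$, if $|a(t)-ge_3|\le\delta$ for all large $t$, then*
$$\limsup_{t\to\infty}\big(|R-R_*|+|\omega|+|u-\bar u|\big)\le C\delta .$$
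*In particular, if $a\to ge_3$, then $(R,\omega,u)\to(R_*,0,\bar u)$.*

*Proof.* Near the equilibrium, write $R=R_*\exp([\theta])$ and
$$u=\bar u+F^\dagger(R^\top a-gd_*)+u_0,\qquad u_0\in\ker F .$$
This input meets the command. At $a=ge_3$, the linearized attitude dynamics are
$$J\ddot\theta=gMF^\dagger[d_*]\theta+Mu_0 .$$
They are controllable by hypothesis. Choose a stabilizing linear feedback $u_0(\theta,\omega)$ and a quadratic Lyapunov function $W$. On a small set $\{W\le2r\}$,
$$\dot W\le-cW+C|a-ge_3|^2. \tag{21}$$

The controller alternates between two modes. If the state lies in $\{W<2r\}$, it uses this local law until $W=2r$. Otherwise, it runs one complete step of (17), with the control from part 1 of Lemma 6, and then tests the state again.

The local phases stay in a compact set, so the bounds in the proof of Lemma 7 still hold. The steps of (17) have durations bounded from below, so switching times do not accumulate. Thus Problem 2 is solved.

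If $|a|\le g+1$ during a step, the Gronwall estimate in Lemma 7 shows that the step ends with
$$|R-R_*|\le C/\lambda_j^2,\qquad |h|\le C/\lambda_j .$$
Choose $\lambda_{\min}$ so large that this implies $W\le r$. Choose $\delta_0\le1$ so small that (21) gives $\dot W<0$ on $\{W=2r\}$ whenever $|a-ge_3|\le\delta_0$.

Once $|a-ge_3|\le\delta$ holds permanently, the controller enters the local mode in finite time and never leaves it. The estimate follows from (21). ◇

**Remark 2.** For $n=4$, the hypotheses of Theorem 4 hold outside a proper algebraic subset of the triples $(F,M,J)$. Indeed, they are rank conditions, and they are satisfied by
$$J=\operatorname{diag}(2,3,4),\qquad F=[\,I\ \ 0\,],\qquad M=\begin{bmatrix}0&2&0&1\\-6&0&0&1\\0&0&0&1\end{bmatrix}.$$
Here $d_*=e_3$, the space $\mathcal Z$ is spanned by $b=(1,1,1)$, and $J^{-1}MF^\dagger[d_*]=\operatorname{diag}(1,2,0)$, so the pair is controllable. The vector $b$ is not an eigenvector of $J$. It lies in no invariant plane of $G$, because (15) would force $b^\top J^{-1}b=|b|^2/J_2$. Hence $\hat{\mathcal Z}=\mathbb R^3$.

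## 6 Conclusions

Hierarchical control does not need force–moment decoupling. With a moment matrix of rank three, every maneuver that is exponentially trackable in the local sense can be tracked almost globally. Every hovering equilibrium can be stabilized almost globally within an arbitrarily small input margin. With unconstrained inputs, the coupling can even be used to assign the translational dynamics exactly, and Theorem 3 identifies all platforms with $\operatorname{rk}M=3$ for which this is possible.

The results concern the ideal model (1), without motor dynamics or body drag. The outer loop of Section 4 has low gain, and the inputs of Section 5 can be large when the propeller axes are nearly parallel. Optimizing the transients, and solving Problem 2 under prescribed input limits, remain open.

## References

[1] D. Aeyels, M. Szafranski. Comments on the stabilizability of the angular velocity of a rigid body. *Systems & Control Letters* 10, 1988.

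[2] A. A. Agrachev, Yu. L. Sachkov. *Control Theory from the Geometric Viewpoint*. Springer, 2004.

[3] B. D. O. Anderson. Exponential stability of linear equations arising in adaptive identification. *IEEE Trans. Automatic Control* 22, 1977.

[6] B. Bonnard. Contrôlabilité des systèmes non linéaires. *C. R. Acad. Sci. Paris* 292, 1981.

[7] P. E. Crouch. Spacecraft attitude control and stabilization: applications of geometric control theory to rigid body models. *IEEE Trans. Automatic Control* 29, 1984.

[8] S. Devasia, D. Chen, B. Paden. Nonlinear inversion-based output tracking. *IEEE Trans. Automatic Control* 41, 1996.

[9] L. Grüne. Homogeneous state feedback stabilization of homogeneous systems. *SIAM J. Control and Optimization* 38, 2000.

[10] J. Hauser, S. Sastry, G. Meyer. Nonlinear control design for slightly non-minimum phase systems: application to V/STOL aircraft. *Automatica* 28, 1992.

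[11] T. J. Koo, S. Sastry. Output tracking control design of a helicopter model based on approximate linearization. *IEEE Conf. Decision and Control*, 1998.

[12] D. E. Koditschek. The application of total energy as a Lyapunov function for mechanical control systems. *Contemporary Mathematics* 97, 1989.

[13] T. Lee, M. Leok, N. H. McClamroch. Geometric tracking control of a quadrotor UAV on SE(3). *IEEE Conf. Decision and Control*, 2010.

[14] P. Martin, S. Devasia, B. Paden. A different look at output tracking: control of a VTOL aircraft. *Automatica* 32, 1996.

[15] G. Michieletto, A. Cenedese, L. Zaccarian, A. Franchi. Hierarchical non-linear control for multi-rotor asymptotic stabilization based on zero-moment direction. arXiv:1902.02496, 2019.

[16] G. Michieletto, M. Ryll, A. Franchi. Fundamental actuation properties of multirotors: force–moment decoupling and fail-safe robustness. *IEEE Trans. Robotics* 34, 2018.

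[17] R. Olfati-Saber. Global configuration stabilization for the VTOL aircraft with strong input coupling. *IEEE Trans. Automatic Control* 47, 2002.

[18] S. Orelli, M. Mizzoni, A. Franchi. Stability analysis of geometric control for a canonical class of underactuated aerial vehicles with spurious forces. arXiv:2602.10961, 2026.

[19] S. Skogestad, I. Postlethwaite. *Multivariable Feedback Control*, 2nd ed. Wiley, 2005.

[20] E. D. Sontag, H. J. Sussmann. Further comments on the stabilizability of the angular velocity of a rigid body. *Systems & Control Letters* 12, 1989.

[21] A. R. Teel. Global stabilization and restricted tracking for multiple integrators with bounded controls. *Systems & Control Letters* 18, 1992.

[22] J. T.-Y. Wen, K. Kreutz-Delgado. The attitude control problem. *IEEE Trans. Automatic Control* 36, 1991.
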